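\documentclass[12pt,runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{geometry}
\usepackage{parskip}
\newcommand{\EE}{\mathbb{E}}

\begin{document}

\title{Crossing Off Unlinked Cast Vote Records: Asymptotically Optimal
Audits of Half-Average Nulls}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Crossing Off Unlinked Cast Vote Records}
\institute{}
\maketitle

\begin{abstract}
Some scanners export a cast vote record (CVR) for every ballot card but
shuffle the records, so that no CVR can be traced to its card. SHANGRLA then
falls back on ballot polling. We determine what the shuffled list is worth. A
\emph{cross-off audit} looks up the full vote pattern of each sampled card in
the list and combines the matches with the assorter values. It limits the
risk for every assorter and every risk limit. Suppose the assorter takes
values in a fixed finite set, the CVRs are accurate, and nothing is known
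about where particular cards are stored. As the risk limit and the required
sampling fraction tend to zero, a cross-off audit needs, to first order, no
more cards than any other risk-limiting audit, uniformly over CVR lists. The
optimal sample size comes from a concave maximization in two variables, in
which a pattern reported $m$ times earns a discount $s^m$ at sampling
fraction $s$. In this regime, a list of $N$ CVRs in which every pattern occurs
at least $\log N$ times gives no first-order saving over polling. Rare
patterns can save a power of $N$, but no card-by-card test supermartingale
can obtain any of that saving.
\end{abstract}

\textbf{Keywords}: risk-limiting audits, sampling without replacement,
collisions, instance optimality

\section{Introduction}\label{sec:intro}

SHANGRLA \cite{shangrla} reduces a risk-limiting audit (RLA) to tests of
\emph{half-average nulls}. Each null says that a nonnegative function of the
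ballot cards, an \emph{assorter}, has mean at most $1/2$. The framework offers
two ways to test such a null using individual cards. If every card is linked
to its CVR, a comparison audit of an accurate tabulation with margin $v$
needs on the order of $\log(1/\alpha)/v$ cards at risk limit $\alpha$.
Otherwise there is ballot polling, which typically needs on the order of
$\log(1/\alpha)/v^2$.

\paragraph{Unlinked records.}
There is a case in between. A precinct scanner may keep all the CVRs and
shuffle them to protect anonymity. The auditors then know how many times the
system claims to have seen each \emph{pattern}, that is, each way of marking
the whole card. On a card with dozens of contests, many patterns may occur
only once or twice. How many cards must an RLA examine if it has this list?

\paragraph{Earlier work.}
The missing link has been addressed by restoring it with imprinted nonces
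\cite{nonsuch}, or by comparing cards with averages computed from reported
subtotals \cite{oneaudit}. The closest work is that of Fuller, Harrison, and
Russell \cite{fhr}, who select ballots directly and use a birthday bound to
detect duplicates. When all patterns are distinct they can serve as
identifiers, and that idea gives a sample size of order
$\sqrt{N\log(1/\alpha)/v}$. We claim no novelty for that order of magnitude.
We know of no earlier treatment of general multiplicities, and of no matching
lower bound.

For tests that see only assorter values, the martingales in \cite{shangrla}
have been refined in \cite{rilacs,alpha,wsr}. Shekhar and Ramdas \cite{sr}
bound the width of confidence intervals for sampling without replacement using
a large-deviation rate. With its matching step removed, our statistic
corresponds to the dual form of that rate. Collision counts and lower bounds
by random perturbation are standard in distribution testing \cite{paninski},
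and we follow Valiant and Valiant \cite{vv} in seeking the best test for each
reference list. Those two papers assume independent draws. The saving here
depends on sampling without replacement, where seeing a pattern $m+1$ times
proves that it occurs more than $m$ times.

\paragraph{Contributions.}
Theorem~\ref{thm:valid} gives a finite-sample $P$-value that uses unlinked
CVRs. Theorem~\ref{thm:main} finds the optimal sample size, including its
leading constant, and shows that this $P$-value attains it. The theorem
concerns accurate CVRs and assorters with a fixed finite set of values, in the
limit of small risk and small sampling fraction. It places no other
restriction on the margin, the number of patterns, or their multiplicities,
and its upper bound tolerates scattered CVR errors. Theorem~\ref{thm:mart}
shows that, in the same limit, card-by-card test supermartingales cannot
improve on polling, however they use the list.

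\section{Cross-Off Audits}\label{sec:crossoff}

Suppose that a million cards each reportedly contain a vote for Alice or Bob,
that Alice leads by 2,000 votes, and that no two of the CVRs for Bob agree in
all the other contests. Sample each card independently with probability $s$,
as in Bernoulli ballot polling \cite{bbp}. For each sampled card, cross off one
identical CVR. If none is left, call the card \emph{unmatched}.

If Alice did not win, at least 1,000 cards without a vote for her are in
excess of what the list allows. A card with an unreported pattern is exposed
as soon as it is drawn. A second copy of one of Bob's patterns is exposed if
both copies are drawn. We shall see that the chance of finding no unmatched
card is at most $(1-s^2)^{1000}$, which is below 5\% when $s=0.055$. About
55,000 cards therefore suffice if the CVRs are right. By the normal
approximation, a one-round polling audit at the same risk limit needs about
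400,000 cards for an even chance of stopping.

In general, some patterns are rare and others are common, and the audit must
combine matching with polling.

\subsection{Notation}\label{sec:notation}

There are $N$ cards and a finite set of possible patterns $p$. The assorter
gives pattern $p$ the value $A_p\in[0,u]$. The pattern occurs $m_p$ times among
the CVRs and $x_p$ times among the cards, with $\sum_p m_p=\sum_p x_p=N$. It is
\emph{reported} if $m_p\ge1$. The null hypothesis is $\sum_p A_px_p\le N/2$. The
CVRs contradict it by
\[
 D\equiv\sum_p A_pm_p-N/2=Nv/2>0,
\]
where $v$ is the reported assorter margin. We assume that some pattern $p_0$
has $A_{p_0}=0$ and $m_{p_0}=0$. A card that cannot be found, the ``evil zombie''
of \cite{zombies,shangrla}, is one such pattern.

An \emph{audit} knows $m$ and sees the patterns of cards drawn uniformly at
random without replacement. It may randomize, and it may stop at any time and
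\emph{confirm} the assertion. It has risk limit $\alpha$ if it confirms with
probability at most $\alpha$ for every null $x$. Uniform sampling loses no
generality when the cards are stored in uniformly random order, since every
rule for choosing the next card then produces a uniform draw.

\subsection{A $P$-value from matches}\label{sec:pvalue}

Sample each card independently with probability $s\in(0,1)$. Equivalently, draw
a simple random sample of size $\mathrm{Bin}(N,s)$. Let $k_p$ be the number of
sampled cards with pattern $p$; of these, $(k_p-m_p)^+$ are unmatched.

Before sampling, choose $\lambda\ge0$, a real number $\kappa$, and, for every
pattern, a \emph{weight} $r_p>0$ and a \emph{penalty} $\pi_p\in[0,1]$. Put
$\rho_p\equiv1-s+sr_p$ and $q_p\equiv sr_p/\rho_p$. We require
\begin{equation}\label{eq:cond}
 \rho_p\left(1-(1-\pi_p)q_p^{m_p+1}\right)\le e^{\lambda A_p-\kappa}\le\rho_p
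 \qquad\mbox{for all }p.
\end{equation}
With $0^0=1$, define
\begin{equation}\label{eq:Z}
 Z\equiv e^{\lambda D}\prod_p r_p^{k_p}\,\pi_p^{(k_p-m_p)^+}\rho_p^{-m_p}.
\end{equation}
Each sampled card multiplies $Z$ by its weight, and each unmatched card also
multiplies it by its penalty. The \emph{cross-off audit} confirms if
$Z\ge1/\alpha$.

\begin{theorem}\label{thm:valid}
If \eqref{eq:cond} holds, then $\EE Z\le1$ for every null $x$. Hence
$1\wedge Z^{-1}$ is a $P$-value, and the cross-off audit has risk limit $\alpha$.
\end{theorem}

\begin{proof}
Fix a pattern and drop its subscript. Since $k\sim\mathrm{Bin}(x,s)$,
\[
 \EE\, r^k\pi^{(k-m)^+}=\rho^xF(x),\qquad
 F(x)\equiv\EE\,\pi^{(K_x-m)^+},\quad K_x\sim\mathrm{Bin}(x,q).
\]
For $x\le m$, $F(x)=1$. For $x\ge m$, let
$G(x)\equiv\EE[\pi^{K_x-m};K_x\ge m]\ge\Pr(K_x=m)$. Adding one trial gives
\[
 F(x+1)=F(x)-(1-\pi)qG(x).
\]
For $i<m$, the ratio $\Pr(K_x=i)/\Pr(K_x=m)$ decreases in $x$. Comparing with
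$x=m$ shows that $\Pr(K_x<m)\le(q^{-m}-1)\Pr(K_x=m)$. Thus
$F(x)=\Pr(K_x<m)+G(x)\le q^{-m}G(x)$, and
\[
 F(x+1)\le\left(1-(1-\pi)q^{m+1}\right)F(x).
\]
The left inequality in \eqref{eq:cond} now gives
$\rho^{x-m}F(x)\le e^{(\lambda A-\kappa)(x-m)}$ for $x\ge m$. The right inequality
gives the same bound for $x<m$.

The counts $k_p$ are independent and $\sum_p(x_p-m_p)=0$, so
\[
 \EE Z\le\exp\Big(\lambda D+\lambda\sum_pA_p(x_p-m_p)\Big)
 =\exp\Big(\lambda\Big[\sum_pA_px_p-N/2\Big]\Big)\le1.
\]
Markov's inequality finishes the proof. \qed
\end{proof}

If every $\pi_p=1$, the weights depend only on the assorter, and this is a
polling audit. At the other extreme, suppose that $m_p\le\ell$ whenever $A_p<u$.
Take $r_p=1$, $\pi_p=0$, $\kappa=\lambda u$, and $e^{-\lambda u}=1-s^{\ell+1}$. A
sample with no unmatched card then has $P$-value $(1-s^{\ell+1})^{D/u}$, as in the
opening example.

\section{How Many Cards Are Needed}\label{sec:size}

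\subsection{Discounted bets}\label{sec:discount}

A polling audit multiplies its evidence by about $1+y_p$ when it draws pattern
$p$, where the \emph{bet}
\[
 y_p\equiv bA_p-a,\qquad 0\le a\le1,\quad b\ge0,
\]
is affine in the assorter. It loses evidence on cards with $y_p<0$. The slack
in \eqref{eq:cond} lets it cancel about $s^{m_p}$ of that loss. Accordingly,
for reported $p$ define the \emph{discounted bet}
\[
 \tilde y_p\equiv
 \begin{cases}
 y_p,& y_p\ge0,\\
 \min(0,\,y_p+s^{m_p}),& y_p<0.
 \end{cases}
\]
Let $\psi(t)\equiv t-\log(1+t)$, with $\psi(-1)=\infty$. For $0\le s<1$, set
\begin{equation}\label{eq:V}
 V(s)\equiv\max_{0\le a\le1,\;b\ge0}
 \Big\{bD-\sum_{p:\,m_p\ge1}m_p\,\psi(\tilde y_p)\Big\}.
\end{equation}
The objective is concave, and $V$ is nondecreasing. Lemma~\ref{lem:dual} will
show that $V$ is positive and that $b$ may be confined to a bounded interval.
Hence $sV(s)$ is continuous and strictly increasing.

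Write $L\equiv\log(1/\alpha)$, and define $s_*$, $n_*$, and $n_0$ by
\begin{equation}\label{eq:nstar}
 s_*V(s_*)=L,\qquad n_*\equiv Ns_*,\qquad n_0\equiv NL/V(0).
\end{equation}
Then $n_*\le n_0$. We shall see that $V(0)/N$ is the best growth rate of a
polling bet, so $n_0$ is the usual first-order sample size for ballot polling.

\paragraph{The asymptotic regime.}
Consider any sequence of elections whose assorters take values in one fixed
finite set $\mathcal A\subset[0,u]$, and for which
\begin{equation}\label{eq:regime}
 \alpha\to0,\qquad s_*\mbox{ exists and }s_*\to0.
\end{equation}
The patterns, their multiplicities, $N$, and $v$ may otherwise vary freely.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:regime}, and fix $\varepsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $s\ge(1+\varepsilon)s_*$ and $s\to0$, there is a cross-off audit with
sampling rate $s$ and risk limit $\alpha$ that confirms with probability tending
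to one when $x=m$. The same audit confirms with probability tending to one if
$\sum_p|x_p-m_p|=o(D)$ and $x_p\le m_p+1$ whenever $1\le m_p\le\log N$.
\item[(b)] When $x=m$, the probability that an audit with risk limit $\alpha$
confirms within $(1-\varepsilon)n_*$ cards tends to zero, whatever the audit.
\end{enumerate}
\end{theorem}

Below, $g$ is the smallest gap between distinct elements of $\mathcal A$. Positive
constants $c$ and $C$ depend only on $\mathcal A$ and $u$ and may change from line
to line; $C_\eta$ may also depend on $\eta$. We use the elementary bounds
\begin{equation}\label{eq:psi}
 \max\Big\{\frac{t^2}{1+t},\,\log^2(1+t)\Big\}\le2\psi(t)\le t^2\quad(t\ge0),
 \qquad t^2\le2\psi(t)\quad(-1<t\le0).
\end{equation}
Since $t\psi'(t)=t^2/(1+t)$, they imply $\psi(wt)\le w^2\psi(t)$ for $t\ge0$ and
$w\ge1$. They also imply that $t\psi'(t)$ and $\log^2(1+t)$ are at most a constant
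times $\psi(t)$ when $t$ is bounded away from $-1$.

\subsection{The best forgery}\label{sec:forgery}

The dual of \eqref{eq:V} describes the wrong outcome that is hardest to detect.
Call a real vector $h$ a \emph{forgery} if
\[
 \sum_ph_p=0,\qquad\sum_pA_ph_p=-D,
\]
with $h_p>-m_p$ for reported $p$, $h_{p_0}\ge0$, and $h_p=0$ otherwise. Thus $m+h$
is a fractional null population. Its \emph{cost} is
\[
 W_s(h)\equiv h_{p_0}+\sum_{p:\,m_p\ge1}
 \left[m_p\psi(h_p/m_p)+s^{m_p}h_p^+\right].
\]
The three terms charge for zombies, for changed pattern frequencies, and for
the chance of exhausting a pattern's CVRs.

\begin{lemma}\label{lem:dual}
Let $0\le s<1$.
\begin{enumerate}
\item[(i)] The maximum in \eqref{eq:V} is attained at a point with $0<a<bu$,
$b\le C$, and $cbD\le V(s)\le bD$.
\item[(ii)] $V(s)$ is the minimum of $W_s(h)$ over forgeries. Some minimizer has
$D/u\le\sum_ph_p^+\le D/g$ and $1+h_p/m_p\ge c$ for all reported $p$.
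\item[(iii)] For sufficiently small $\eta>0$, multiplying each coordinate of that
minimizer by a factor in $[1,1+2\eta]$ gives a vector $h'$ with
$1+h'_p/m_p\ge c/2$ and $W_s(h')\le(1+C\eta)V(s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\psi(\tilde y_p)\ge\psi(y_p^+)\ge bA_p-1-\log(1+bu)$. The objective is
therefore at most $N(1+\log(1+bu)-b/2)$, which is negative for $b>C$. It is
positive for $a=0$ and small $b>0$. So there is a maximizer $(a,b)$, with
$0<b\le C$ and $0<V(s)\le bD$.

By strict convexity and the behavior of $\psi$ near $0$ and $-1$, there is a
constant $\theta<1/2$ with $\psi(t/2)\le\theta\psi(t)$ for $-1<t\le Cu$. At
$(a/2,b/2)$, each discounted bet lies between $0$ and $\tilde y_p/2$. Hence
\[
 V(s)\ge bD/2-\theta\,(bD-V(s))\ge(1/2-\theta)bD.
\]

For any forgery $h$, $bD=-\sum_ph_py_p$. For reported $p$ we have
$0\le\tilde y_p-y_p\le s^{m_p}$, so
\begin{align}
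 -h_py_p-m_p\psi(\tilde y_p)
 &\le s^{m_p}h_p^+-h_p\tilde y_p-m_p\psi(\tilde y_p)\label{eq:weak}\\
 &=s^{m_p}h_p^++m_p\psi(h_p/m_p)
   -m_p\psi\big((1+h_p/m_p)(1+\tilde y_p)-1\big).\nonumber
\end{align}
Also $-h_{p_0}y_{p_0}=ah_{p_0}\le h_{p_0}$. Summing gives $V(s)\le W_s(h)$.

To obtain equality, define $h_p$ for reported $p$ by
$(1+h_p/m_p)(1+\tilde y_p)=1$. Then $1+h_p/m_p\ge1/(1+bu)\ge c$. The derivative
of $m_p\psi(\tilde y_p)$ with respect to $y_p$ is $-h_p$. Optimality in $b$ thus
gives $\sum_pA_ph_p=-D$. In particular, some $h_p$ is negative, so some $y_p$ is
positive and $a<bu$.

The derivative of the objective in $a$ is $-\sum_{p:\,m_p\ge1}h_p$; take this as
$h_{p_0}$. If $a$ were $0$, no reported $h_p$ would be positive, and this
derivative would be positive, contradicting optimality. So $a>0$,
$h_{p_0}\ge0$, and $h_{p_0}=0$ unless $a=1$. Thus $h$ is a forgery. Equality holds
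in \eqref{eq:weak}, because $\tilde y_p-y_p$ equals $s^{m_p}$ when $h_p>0$ and
equals $0$ when $h_p<0$. Hence $V(s)=W_s(h)$.

Patterns with $h_p<0$ have $y_p>0$, and patterns with $h_p>0$ have $y_p<0$. So
each unit that $h$ moves lowers the assorter total by at least $g$ and at most
$u$. That proves (i) and (ii). Part (iii) follows from $t\psi'(t)\le C\psi(t)$
for $t\ge-1+c/2$. \qed
\end{proof}

At $s=0$, the minimizer satisfies $(m_p+h_p)(1+y_p)=m_p$ for every $p$. Summing
gives $b=2a$, so
\[
 V(0)=\max_{0\le a\le1}\sum_{p:\,m_p\ge1}m_p\log(1-a+2aA_p),
\]
which justifies the description of $n_0$ above. Moreover,
$L=s_*V(s_*)\le Cs_*D$ and $D\le uN$. Therefore \eqref{eq:regime} implies
\begin{equation}\label{eq:DL}
 D/L\to\infty\qquad\mbox{and}\qquad n_*\to\infty.
\end{equation}

\subsection{The cross-off audit attains the bound}\label{sec:upper}

We prove Theorem~\ref{thm:main}(a). Let $(a,b)$ be the maximizer for the rate
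$s$, and write $V=V(s)$. Then $sV\ge(1+\varepsilon)L$ and $|y_p|\le bu$. Fix a small
$\eta>0$.

\paragraph{Parameters.}
Call $p$ \emph{rare} if $1\le m_p\le\log N$. Set
\[
 \hat y_p\equiv
 \begin{cases}
 \max\{(1-\eta)y_p,\;(1-\eta/2)\tilde y_p\},& p\mbox{ rare and }y_p<0,\\
 (1-\eta)y_p,&\mbox{otherwise},
 \end{cases}
\]
and $\delta_p\equiv\hat y_p-(1-\eta)y_p\ge0$. Choose
\[
 \lambda=(1-\eta)sb,\qquad\kappa=(1-\eta)sa,\qquad
 \rho_p=e^{s\hat y_p},\qquad\pi_p=1-s\delta_p/q_p^{m_p+1}.
\]
The weights are then $r_p=1+(e^{s\hat y_p}-1)/s\ge1+\hat y_p\ge\eta$.
Condition~\eqref{eq:cond} reads $1-s\delta_p\le e^{-s\delta_p}\le1$, which is true.

We check that $\pi_p\ge\eta$ once $s\le\eta/4$. Suppose $\delta_p>0$, and drop the
subscript. Then $\hat y=(1-\eta/2)\tilde y\le0$, so $\rho\le1$ and
$q\ge s(1+\hat y)$. Using $y\ge\tilde y-s^m$, $\tilde y\le\hat y$, and
$(m+1)s^m\le2s\le\eta/2$, we get
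\[
 \delta\le(1-\eta)s^m+\frac\eta2\,\hat y
 \le(1-\eta)s^m\big(1+(m+1)\hat y\big)
 \le(1-\eta)s^m(1+\hat y)^{m+1}.
\]
Thus $s\delta\le(1-\eta)q^{m+1}$, as required. By Theorem~\ref{thm:valid}, the
audit has risk limit $\alpha$.

\paragraph{Accurate CVRs.}
When $x=m$, no card is unmatched, and
\begin{equation}\label{eq:logZ}
 \log Z\ge(1-\eta)sbD+\sum_p\left[k_p\log(1+\hat y_p)-sm_p\hat y_p\right].
\end{equation}
For rare $p$, $\hat y_p$ lies between $0$ and $\tilde y_p$. For other reported $p$,
it is within $s^{m_p}\le1/N$ of $(1-\eta)\tilde y_p$. Hence
\[
 \sum_pm_p\psi(\hat y_p)\le bD-V+C_\eta.
\]
By Lemma~\ref{lem:dual}(i), the right side of \eqref{eq:logZ} has mean
\[
 (1-\eta)sbD-s\sum_pm_p\psi(\hat y_p)\ge(1-C\eta)sV-o(1).
\]
Its variance is at most $s\sum_pm_p\log^2(1+\hat y_p)\le C_\eta(sV+1)$. Choose
$\eta$ so that $(1-C\eta)(1+\varepsilon)>1$. Chebyshev's inequality then gives
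$\Pr(\log Z\ge L)\to1$, with a fixed positive multiple of $sV$ to spare.

\paragraph{Scattered errors.}
Now let $x$ satisfy the second set of conditions in (a). Couple the samples
from $x$ and $m$ on the $\min(x_p,m_p)$ cards of each pattern that they share.
Since $|\log r_p|\le C_\eta b$, the other cards change $\sum_pk_p\log r_p$ by at
most $C_\eta sb\cdot o(D)=o(sV)$ in expected absolute value.

A penalty is incurred only if $p$ is rare, $y_p<0$, $x_p=m_p+1$, and all those
cards are sampled. The expected loss from such a pattern is
$s^{m_p+1}\log(1/\pi_p)$. If $\tilde y_p<0$, then $s^{m_p}<|y_p|$ and the loss is at
most $s|y_p|\log(1/\eta)$. If $\tilde y_p=0$, then $q_p=s$ and
$\log(1/\pi_p)\le(1-\pi_p)/\eta$, so the loss is at most
$s\delta_p/\eta\le s|y_p|/\eta$. There are $o(D)$ such patterns, so the total
expected loss is again $o(sV)$. Markov's inequality completes the proof
of~(a). \qed

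\subsection{No audit does better}\label{sec:lower}

We prove Theorem~\ref{thm:main}(b) by rounding the best forgery at random. Put
$s=(1-\varepsilon)s_*$, so that $sV(s)\le(1-\varepsilon)L$. Since $\varepsilon$ is
arbitrary, it is enough to rule out confirmation within
$n=\lfloor(1-\varepsilon)sN\rfloor$ cards.

\paragraph{A random population.}
Let $h$ be the minimizer in Lemma~\ref{lem:dual}. Multiply its negative
coordinates by $1+\eta$ and its positive coordinates by $1+\eta+\eta g/(2u)$. The
result $h'$ satisfies
\[
 \sum_ph'_p\ge c\eta D,\qquad\sum_pA_ph'_p\le-(1+\eta/2)D,\qquad
 \sum_p|h'_p|\le CD.
\]
By Lemma~\ref{lem:dual}(iii), we can fix $\eta$ so small that
\begin{equation}\label{eq:budget}
 sW_s(h')\le(1-3\varepsilon/4)L.
\end{equation}

Choose the counts $x_p$ independently. If $h'_p<0$, let
$x_p\sim\mathrm{Bin}(m_p,1+h'_p/m_p)$. Otherwise, let $x_p-m_p$ be
$\lfloor h'_p\rfloor$ or $\lceil h'_p\rceil$, with mean $h'_p$. Call $x$ \emph{good}
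if $\sum_px_p\ge N$ and $\sum_pA_px_p\le N/2$. Both sums consist of independent
bounded terms and constants, with total variance at most $CD$. By Bernstein's
inequality and \eqref{eq:DL}, $x$ fails to be good with probability at most
$2e^{-c\eta^2D}$, which is eventually below $\alpha$.

Give each card an independent unit-rate exponential arrival time, and observe
arrivals until $T\equiv-\log(1-s)\le s/(1-s)$. Let $P$ be the law of the observed
times and patterns for the population $m$, and let $Q$ be their law for the
random population $x$. Let $E$ be the event that at least $n$ cards arrive and
that the audit, given the arrivals in order, confirms within $n$ cards.

If $x$ is good, every $N$-card subpopulation of $x$ is null, because the
assorter is nonnegative. The first $n$ arrivals have the same law as $n$ draws
from a uniformly chosen $N$-card subpopulation. Therefore $Q(E)\le2\alpha$.

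Let $\Lambda=\prod_p\Lambda_p$ be the density with respect to $P$ of the absolutely
continuous part of $Q$. We shall show that, under $P$,
\begin{equation}\label{eq:claim}
 -\log\Lambda\le\frac{s}{1-s}\,W_s(h')+o_P(L).
\end{equation}
With \eqref{eq:budget}, that gives $P(E)\le o(1)+e^{(1-\varepsilon/2)L}Q(E)\to0$.
At least $n$ cards arrive with $P$-probability tending to one, by
\eqref{eq:DL}, so (b) follows.

The factors $\Lambda_p$ are independent under $P$, and equal $1$ when $h'_p=0$. We
treat the others one pattern at a time, dropping the subscript.

\paragraph{Patterns that lose cards.}
Put $z=1+h'/m\in[c,1)$. The count at time $T$ is $\mathrm{Bin}(m,s)$ under $P$ and
$\mathrm{Bin}(m,sz)$ under $Q$. Given the count, the arrival times have the same
law under both. By \eqref{eq:psi}, $-\log\Lambda_p$ has mean
\[
 ms\,\psi(z-1)+m(1-s)\,\psi\Big(\frac{s(1-z)}{1-s}\Big)
 \le\frac{s}{1-s}\,m\psi(h'/m)
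\]
and variance
\[
 ms(1-s)\log^2\frac{z(1-s)}{1-sz}\le Csm\psi(h'/m).
\]
The variances sum to $O(L)$. These patterns therefore contribute at most their
share of the right side of \eqref{eq:claim}, plus $O_P(\sqrt L)$.

\paragraph{Patterns that gain cards.}
Write $(x)_k=x(x-1)\cdots(x-k+1)$, and let $\EE_x$ denote the average over the
rounding. Given $x$, the density of seeing exactly the arrivals
$t_1<\dots<t_k$ by time $t$ is $(x)_k\,e^{-\sum_it_i}e^{-(x-k)t}$. For $k\le m$, the
likelihood ratio and the posterior mean of the surplus $x-m$ are thus
\[
 \Lambda(t,k)=\frac{\EE_x[(x)_ke^{-(x-m)t}]}{(m)_k},\qquad
 \hat h(t,k)=\frac{\EE_x[(x-m)(x)_ke^{-xt}]}{\EE_x[(x)_ke^{-xt}]}.
\]
The data multiply the odds of rounding up by at most $(m+1)/(m+1-k)$. Hence
\begin{equation}\label{eq:post}
 0\le\hat h(t,k)\le\min\Big\{\lceil h'\rceil,\;h'\,\frac{m+1}{m+1-k}\Big\}.
\end{equation}
Direct calculation gives $\partial_t\log\Lambda(t,k)=-\hat h$ and, for $k<m$,
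$\Lambda(t,k+1)/\Lambda(t,k)=1+\hat h/(m-k)$.

For $p_0$ we have $m=k=0$, so $-\log\Lambda_{p_0}\le Th'_{p_0}$, which is within its
share of \eqref{eq:claim}. Now let $m\ge1$. Under $P$, the count $k=k(t)$ jumps
at rate $m-k$. Compensating the jumps gives $-\log\Lambda_p=I_p+J_p+R_p$, where
\[
 I_p=\int_0^T1_{k<m}\,(m-k)\,\psi\Big(\frac{\hat h}{m-k}\Big)dt,\qquad
 J_p=\int_0^T1_{k=m}\,\hat h\,dt,
\]
and $R_p$ has mean zero and variance
\[
 \EE\int_0^T1_{k<m}\,(m-k)\log^2\Big(1+\frac{\hat h}{m-k}\Big)dt\le2\,\EE I_p.
\]

Consider $I_p$. We use \eqref{eq:post}, the bound $\psi(wt)\le w^2\psi(t)$, and
$(m+1)/(m+1-k)\le m/(m-k)$. They show that for $k<m$ the integrand is at most
$m\psi(h'/m)(1-k/m)^{-3}$. Splitting at $k=m/2$ shows that, for $t\le T$ and
$s\le1/16$,
\[
 \EE\left[\big((1-k/m)^{-3}-1\big)1_{k<m}\right]
 \le14s+m^32^ms^{\lfloor m/2\rfloor+1}\le Cs.
\]
So $I_p$ is at most $Tm\psi(h'/m)$ plus a nonnegative remainder, and the
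remainders have total expectation $O(sL)=o(L)$. It also follows that
$\sum_pR_p=O_P(\sqrt L)$.

Finally, \eqref{eq:post} gives
\[
 \EE J_p\le h'(m+1)\int_0^T(1-e^{-t})^m\,dt\le\frac{s}{1-s}\,s^mh'.
\]
If $h'\le1$, then $0\le J_p\le T\le1$, so the variance of $J_p$ is at most its
mean. The sum of these terms is within $O_P(\sqrt L)$ of its expectation. If
$h'>1$, then \eqref{eq:psi} gives $m\psi(h'/m)\ge h'/(2m+2)$, and hence
$s^mh'\le4s\,m\psi(h'/m)$. These terms have total expectation $O(sL)=o(L)$.

Adding the contributions proves \eqref{eq:claim}, and with it (b). \qed

\subsection{Martingales cannot use the list}\label{sec:mart}

A \emph{card-by-card test supermartingale} is a sequence $M_0=1,M_1,M_2,\dots$ of
nonnegative functions of the CVR list and the patterns $X_1,\dots,X_j$ drawn so
far that is a supermartingale for every null $x$. Its audit confirms when
$M_j\ge1/\alpha$. This class includes both Kaplan martingales in \cite{shangrla}
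and the betting tests in \cite{rilacs,alpha,wsr}. It also allows bets that
depend on the full pattern and on which CVRs have been crossed off.

The extra freedom does not help. Whatever has been drawn, the supermartingale
must allow for null populations whose surplus cards duplicate only patterns
that have not yet been used up. This is an instance of the fork-convexity
obstruction of Ramdas, Ruf, Larsson, and Koolen \cite{fork}.

\begin{theorem}\label{thm:mart}
Assume \eqref{eq:regime}, fix $\varepsilon\in(0,1)$, and let $n\le(1-\varepsilon)n_0$
with $n=o(N)$. When $x=m$, every card-by-card test supermartingale satisfies
$\Pr(\max_{j\le n}M_j\ge1/\alpha)\to0$.
\end{theorem}

\begin{proof}
Let $h'$ be $1+\eta$ times the minimizer in Lemma~\ref{lem:dual} for $s=0$, with
$\eta$ fixed so that $nW_0(h')/N\le(1-3\varepsilon/4)L$. Put $z_p=1+h'_p/m_p$ for
reported $p$, and
\[
 U_j=\sum_{i\le j}(z_{X_i}-1),\qquad B_j=\sum_{i\le j}|z_{X_i}-1|,\qquad
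 G_j=-\sum_{i\le j}\log z_{X_i}.
\]
Let $\sigma$ be the first $j$ with $2uB_j>\eta D-u$. Since $\EE B_n\le CDn/N=o(D)$
and $D\to\infty$, $\Pr(\sigma\le n)\to0$.

After $j$ draws, give each remaining card of pattern $p$ mass $z_p$, and give
$p_0$ mass $h'_{p_0}$. The total mass is $N-j-U_j$, and the mass-weighted assorter
total is $N/2-\eta D-\sum_{i\le j}A_{X_i}z_{X_i}$. Let $Q_j$ be the normalized
distribution on patterns, and let $\mu_j$ be its assorter mean. For $j<\sigma$,
\begin{equation}\label{eq:room}
 (N-j)\mu_j\le N/2-\sum_{i\le j}A_{X_i}-\eta D+2uB_j
 \le N/2-\sum_{i\le j}A_{X_i}-u.
\end{equation}

Order the patterns by assorter value, and take the quantiles of $Q_j$ at
$(i-\xi)/(N-j)$, $i=1,\dots,N-j$, with $\xi$ uniform on $(0,1)$. This random list
has expected empirical distribution $Q_j$, and its assorter total is at most
$(N-j)\mu_j+u$. By \eqref{eq:room}, appending it to the sample always gives a
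null population. Averaging the supermartingale inequality over these
populations shows that $M_{j+1}$ has mean at most $M_j$ when $X_{j+1}\sim Q_j$.

Let $P_j$ be the conditional law of $X_{j+1}$ when $x=m$, and let
$\Gamma_j=\prod_{i<j}Q_i(X_{i+1})/P_i(X_{i+1})$. We have shown that $M_j\Gamma_j$,
stopped at $\sigma$, is a nonnegative supermartingale when $x=m$. Since
$-U_i\le G_i$, for $j\le n$ we have
\[
 -\log\Gamma_j=G_j+\sum_{i<j}\log\Big(1-\frac{U_i}{N-i}\Big)
 \le\frac{N}{N-n}\max_{0\le i\le n}G_i.
\]
Here $\EE G_i=iW_0(h')/N$, and
$\mathrm{Var}\,G_n\le(n/N)\sum_pm_p\log^2z_p=O(L)$. Kolmogorov's inequality for the
martingale $(G_i-\EE G_i)/(N-i)$ gives
\[
 \max_{i\le n}G_i\le(1-3\varepsilon/4)L+O_P(\sqrt L).
\]
Outside an event of vanishing probability, $M_j\ge1/\alpha$ for some $j\le n$
therefore forces the stopped supermartingale to reach $e^{\varepsilon L/2}$. That
has probability at most $e^{-\varepsilon L/2}\to0$. \qed
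\end{proof}

\section{Discussion}\label{sec:discussion}

Throughout this section, asymptotic statements assume \eqref{eq:regime}.

\subsection{Safety in numbers}

Suppose every reported pattern occurs at least $\ell$ times. Applying
Lemma~\ref{lem:dual}(ii) to the forgery that is best at $s=0$ gives
\[
 V(0)\le V(s)\le V(0)+Ds^\ell/g.
\]
If $\ell\ge\log N$, then $Ds_*^{\ell+1}\to0$, so $n_*/n_0\to1$: the list gives no
first-order saving.

Suppose instead that every reported pattern occurs at most $\ell$ times. Taking
$a=s^\ell$ and $b=s^\ell/u$ makes every discounted bet zero, so
$V(s)\ge Ds^\ell/u$. If all multiplicities equal $\ell$, the two bounds show that
$n_*$ is within constant factors of
\[
 \min\left\{n_0,\;N(L/D)^{1/(\ell+1)}\right\}.
\]
Rare patterns can also let a voter prove how they voted, which is one reason
not to publish whole-card CVRs \cite{soba}. The patterns that shorten the audit
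are thus the ones that raise privacy concerns.

\subsection{Alice and Bob again}

Suppose every CVR shows a vote for Alice or Bob, and each of Bob's reported
patterns occurs exactly $\ell$ times. Alice's multiplicities can be anything.
Let
\[
 K(v)\equiv\tfrac{1+v}{2}\log(1+v)+\tfrac{1-v}{2}\log(1-v)\approx v^2/2.
\]
The forgery that moves $D$ cards proportionally from Alice's patterns to Bob's
has cost $NK(v)+Ds^\ell$. If $v+s^\ell\le1$, the choice
$(a,b)=(v+s^\ell,\,2v+s^\ell)$ attains the same value in \eqref{eq:V}. So, provided
$v+s_*^\ell\le1$, the optimal sample size solves
\[
 n_*K(v)+\frac{Nv}{2}\Big(\frac{n_*}{N}\Big)^{\ell+1}=\log(1/\alpha).
\]
The evidence from polling and the evidence from matching add.

For $\ell=1$, $v=N^{-1/2}$, and $L=o(\sqrt N)$, this gives
$n_*\sim\sqrt{2L}\,N^{3/4}$. Here $n_0\sim2LN$, so by Theorem~\ref{thm:mart} the
chance that a card-by-card test supermartingale confirms within $o(N)$ cards
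tends to zero.

Common patterns limit the saving. Suppose that a fixed fraction $\phi>0$ of
Bob's CVRs have patterns occurring at least $\log N$ times, and that the rest of
his CVRs are distinct. If $v=o(s_*)$, then
\[
 n_*/n_0\to\frac{2\phi}{1+\phi}.
\]
Indeed, the choice $(a,b)=(v/\phi,\,v+v/\phi)$ and the forgery that adds cards
only to Bob's common patterns bound $V(s_*)$ below and above by
$(1+o(1))Nv^2(1+1/\phi)/4$. When $\phi=1/5$, the audit needs a third as many
cards as polling.

\subsection{Many assertions, many rounds}

One sample can serve every assertion, and, as in SHANGRLA, requiring all of
them to be confirmed needs no adjustment for multiplicity. Suppose a contest
has a fixed number of assertions that are together necessary and sufficient,
as in plurality. An RLA of the contest is then an audit of each assertion. By
Theorem~\ref{thm:main}, the largest of their values of $n_*$ is the optimal
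first-order sample size for the contest.

An inconclusive cross-off audit need not go straight to a full hand count. It
can enlarge the sample through rates fixed in advance, spending risk
$\alpha2^{-i}$ in round $i$. This does not change the first-order size of the
first round.

\subsection{Limitations}

Theorem~\ref{thm:valid} is exact, but optimality is proved only in the limit
\eqref{eq:regime}. We have not determined the best audit for a fixed risk limit
or a sampling fraction that stays large. We count cards, although reading a
whole card takes longer than reading one contest.
Theorem~\ref{thm:main}(a) does not cover errors that put several surplus cards
on one rare pattern; such errors can prolong the audit, but the risk limit
still holds. Finally, the lower bounds assume that the auditors know nothing
about where cards are stored. They do not apply when CVRs or subtotals are tied
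to identifiable batches, as in \cite{oneaudit}.

\section{Conclusions}\label{sec:conclusions}

CVRs can help to test a half-average null even when they are not linked to
ballot cards. Crossing sampled cards off the list gives a valid $P$-value for
any assorter.

For accurate CVRs and a fixed finite set of assorter values, as the risk limit
and the sampling fraction tend to zero, the optimal fraction of cards to
examine is asymptotically the solution of $sV(s)=\log(1/\alpha)$. Cross-off audits
attain it. Any improvement on polling comes from rare patterns with low
assorter values, and card-by-card test supermartingales cannot obtain it.

\end{document}
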